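# Rank Envelopes and the Second-Order Cost of Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the second-order term in the average number of comparisons needed to find the $k$-th smallest of $n$ items. For $k\le n/2$, the known bounds are $n+k-O(1)$ from below and $n+k+O(\sqrt{n\log n})$ from above. Floyd and Rivest announced a remainder $O(\sqrt n)$ in 1975, but their analysis was later questioned. We show that the median costs $3n/2+(1+o(1))\sqrt{\pi n/2}$ comparisons. A quantile of order $\gamma\in(0,1/2)$ costs $n+k+(\pi+o(1))\sqrt{\gamma(1-\gamma)n\ln n}$. The announced bound is therefore true at the median and unattainable at every other fixed quantile. Our method comes from conformal inference for ranking. Whatever the algorithm, the items it has examined form a calibration sample, and the absolute rank of its pivot follows a universal law given their relative order.

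## 1 Introduction

Finding the $k$-th smallest of $n$ items is one of the oldest problems in the analysis of algorithms (Knuth, 1998, §5.3.3). Let $V(n,k)$ be the least average number of comparisons that solves it when all $n!$ orders are equally likely. Since an input can be shuffled, this is also the optimal expected cost of an error-free randomized algorithm on its worst input. By symmetry we take $k\le (n+1)/2$.

To our knowledge, the best bounds for $k$ proportional to $n$ are
$$
n+k-O(1)\;\le\; V(n,k)\;\le\; n+k+O(\sqrt{n\log n}). \tag{1}
$$
The lower bound is due to Cunto and Munro (1989). The upper bound holds for versions of the algorithm of Floyd and Rivest (1975); see Knuth (1998) and Kiwiel (2004). Floyd and Rivest themselves claimed a remainder $O(\sqrt n)$. This leaves two questions: can any algorithm meet their claim, and what is the true size of the remainder?

We approach both through an idea of Fermanian, Humbert and Blanchard (2025). They assess a black-box ranking algorithm from calibration items whose relative order is known but whose ranks in the full population are not. They use the fact that the sorted vector of these unknown ranks has a universal distribution, which provides an envelope for them.

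A selection algorithm is in the same position whenever it picks up a new item. It must compare that item with a pivot, and it knows at most the relative order of the items already examined. The envelope shows how to place the pivot safely. The same distribution also shows that no algorithm can place it more accurately.

**Contributions.** We prove that
$$
V(n,\lceil n/2\rceil)=\tfrac32 n+(1+o(1))\sqrt{\pi n/2},
$$
and that, if $k/n\to\gamma\in(0,1/2)$,
$$
V(n,k)=n+k+(\pi+o(1))\sqrt{\gamma(1-\gamma)\,n\ln n}.
$$
Among ranks proportional to $n$, the remainder is $O(\sqrt n)$ exactly when $n-2k=O(\sqrt n)$, and we find its constant throughout that window. The lower bounds hold for all comparison algorithms. The upper bounds come from an algorithm that compares almost every item just once before it returns to any of them.

## 2 Background

### 2.1 Relative and absolute ranks

Consider $N$ items in uniformly random order, and a fixed sample of $s$ of them. Let $R_{(j)}$ be the rank, among all $N$ items, of the $j$-th smallest sample item. The following classical fact underlies the envelopes of Fermanian et al. (2025); see also Gazin et al. (2024) and Liao et al. (2026).

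**Theorem 2.1.** *The set $\{R_{(1)},\dots,R_{(s)}\}$ is a uniform $s$-subset of $\{1,\dots,N\}$, independent of the relative order of the sample. In particular,*
$$
\mu_j:=\mathbb E R_{(j)}=\frac{j(N+1)}{s+1},\qquad \operatorname{Var}R_{(j)}\le\frac{(N+1)(N-s)}{4(s+1)},\qquad \mathbb P(R_{(j)}\le r)=\mathbb P(H_r\ge j),
$$
*where $H_r$ is hypergeometric, with mean $sr/N$ and variance $\frac{s(N-s)r(N-r)}{N^2(N-1)}$.*

By independence, the theorem applies conditionally when $j$ is chosen as a function of the relative order of the sample.

### 2.2 Deviation inequalities

A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). Let $H$ be such a sum, with variance $v^2$, and let $\Phi$ be the standard normal distribution function. We use three standard results (Petrov, 1975).

- **Berry–Esseen:** $\mathbb P(H-\mathbb EH\ge yv)=\Phi(-y)+O(1/v)$, uniformly in $y$.
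- **Moderate deviations:** $\mathbb P(H-\mathbb EH\ge yv)=e^{-(1+o(1))y^2/2}$ if $y\to\infty$ and $y=o(v)$.
- **Bernstein:** $\mathbb P(H-\mathbb EH\ge y)\le\exp\{-y^2/(2v^2+2y/3)\}$ for $y>0$.

The last bound also holds for martingales with increments bounded by $1$ and total conditional variance at most $v^2$ (Freedman, 1975). We also use the DKW inequality $\mathbb P(\|F_t-F\|_\infty>y)\le 2e^{-2ty^2}$ for the empirical distribution function of $t$ independent observations (Massart, 1990).

### 2.3 Related work in selection

Selection takes a linear number of comparisons in the worst case (Blum et al., 1973). For fixed $k\ge2$, the average cost is $n+\Theta(\log\log n)$ (Yao and Yao, 1982, matching an upper bound of Matula).

Floyd and Rivest (1975) obtained $n+k+o(n)$ by bracketing the target between two sample items. Their analysis was questioned by Brown (1976) and Postmus et al. (1983), and rigorous versions were given by Kiwiel (2004, 2005). The first stage of our algorithm is their bracketing step. Using one pivot at a time, shifted to the safe side of the target, also appears in adaptive quickselect (Martínez et al., 2010).

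Cunto and Munro (1989) proved their lower bound by reflecting an item across the target and counting the comparisons that straddle it. Proposition 3.4 is their argument with the slack retained. Our contribution to the lower bound is to evaluate this slack.

## 3 The cost of selection

**Notation.** $Z$ is a standard normal variable. An event is *overwhelming* if its complement has probability $O(n^{-A})$ for every $A$. We put
$$
\sigma_\gamma(u)=\sqrt{\gamma(1-\gamma)\frac{1-u}{u}},\qquad f_\Delta(x)=2|x|+\Delta\mathbf 1\{x<0\},
$$
$$
\Psi_\gamma(\Delta)=\int_0^1\min_{\mu\in\mathbb R}\mathbb E f_\Delta\big(\mu+\sigma_\gamma(u)Z\big)\,du .
$$
Since $\int_0^1\sigma_\gamma=\frac\pi2\sqrt{\gamma(1-\gamma)}$, we have $\Psi_{1/2}(0)=\sqrt{\pi/2}$. Also, $\Psi_\gamma(\Delta)\to\infty$ as $\Delta\to\infty$, because the integrand increases to infinity at every $u$.

### 3.1 Setting

Item $t$ has rank $R_t$, and $(R_1,\dots,R_n)$ is a uniform permutation. The *target* is the item of rank $k$. An algorithm is a comparison tree that always returns the target. In a comparison, the larger item *beats* the smaller.

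**Assumption 3.1.** As $n\to\infty$, we have $k\le(n+1)/2$, $k/n\to\gamma\in(0,1/2]$ and $(n-2k)/\sqrt n\to\Delta\in[0,\infty]$.

We may suppose that the algorithm first uses the items in the order $1,2,\dots,n$. Indeed, renaming items along each branch preserves both correctness and the probability of reaching each node.

The first comparison of item $t$ is its *entry*. If the partner is an earlier item, we call it the *pivot* of $t$. Otherwise the partner is $t+1$; then $t$ has no pivot, and is itself the pivot of $t+1$.

Let $\mathcal O_s$ be the relative order of the first $s$ items. Then $\mathcal O_{t-1}$ determines the run before the entry of $t$, whether $t$ has a pivot, and which item that is.

When $t$ has a pivot, we define three ranks, all computed **among the $n-1$ items other than $t$**:

- $\rho_t$ is the rank of the pivot;
- $a_t$ is the largest rank the pivot has beaten before the entry of $t$, or $0$ if there is none;
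- $b_t$ is the smallest rank it has lost to before that entry, or $n$ if there is none.

Events involving these ranks implicitly require that $t$ has a pivot. Given $\mathcal O_{t-1}$, their laws are described by Theorem 2.1 with $(N,s)=(n-1,t-1)$. Moreover,
$$
R_t\text{ is uniform on }\{1,\dots,n\}\text{ and independent of the order of the other items.} \tag{2}
$$
The rank of the pivot among all $n$ items is $\rho_t+\mathbf 1\{R_t\le\rho_t\}$.

### 3.2 Methodology and main results

**Theorem 3.2.** *Under Assumption 3.1:*

1. *If $\Delta<\infty$, then $V(n,k)=n+k+(\Psi_{1/2}(\Delta)+o(1))\sqrt n$.*
2. *If $\Delta=\infty$, then $(V(n,k)-n-k)/\sqrt n\to\infty$.*
3. *If $\gamma<1/2$, then $V(n,k)=n+k+(\pi+o(1))\sqrt{\gamma(1-\gamma)\,n\ln n}$.*

The function $f_\Delta$ measures the price of a misplaced pivot. Items falling between the pivot and the target cost two extra comparisons. A pivot below the target also leaves the larger side unresolved, which costs a further $(n-2k)/n$ per item. At the median this second penalty vanishes, so no safety margin is needed and the logarithm disappears.

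The next result shows that this price can be achieved with pivots centred at prescribed ranks.

**Proposition 3.3.** *Let $m=\lceil n^{0.7}\rceil$, and let $0\le d_t=O(n\sqrt{\ln n/t})$ uniformly for $m<t\le n$. Algorithm 1 has expected cost at most*
$$
n+k+\frac1n\sum_{t>m}\mathbb E\big[2|\rho_t-k|+(n-2k)\mathbf 1\{\rho_t<k\}\big]+O(n^{0.49}). \tag{3}
$$
*With overwhelming probability, $\mathbb E[\rho_t\mid\mathcal O_{t-1}]=k+d_t+O(n^{0.49})$ for all $t>m$.*

For the converse, we need an accounting that applies to any algorithm. *Charge* each comparison to the item whose rank is farther from $k$, and to the lower item in case of a tie. Each item other than the target then has a chronological list of comparisons.

A comparison on the list is a *straddle* if its two ranks lie strictly on opposite sides of $k$. Otherwise it is *inward*. Every list contains an inward comparison (Appendix A.4).

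We call a comparison on the list of rank $r$ *wasted* unless it is one of the following:

- the first inward comparison of the list;
- a straddle that comes first on the list, with $r\le 2k-1$.

Let $W$ be the number of wasted comparisons.

**Proposition 3.4.** *Every algorithm has expected cost at least $n+k+(1-1/\ln n)\,\mathbb EW-O(\log n)$.*

**Proposition 3.5.** *Suppose Assumption 3.1 holds.*

1. *For every sequence of algorithms and every finite $\Delta'\in[0,\Delta]$, $\ \liminf \mathbb EW/\sqrt n\ge\Psi_\gamma(\Delta')$.*
2. *If $\gamma<1/2$ and the expected cost is at most $n+k+O(\sqrt{n\log n})$, then $\mathbb EW\ge(\pi-o(1))\sqrt{\gamma(1-\gamma)\,n\ln n}$.*

The upper bounds in Theorem 3.2 follow from Proposition 3.3 (Appendix A.3). The lower bounds then follow by applying Propositions 3.4 and 3.5 to an optimal algorithm.

## 4 Rank of the pivots

### 4.1 Theoretical envelope

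The algorithm needs the rank of a pivot to be concentrated. The lower bounds need it to be spread out. The following lemma provides both.

**Lemma 4.1.** *In Theorem 2.1, take $N\in\{n-1,n\}$ and put $\tau^2=\gamma(1-\gamma)(N+1)(N-s)/(s+1)$. Fix $\varepsilon,C,\eta,\theta>0$. The following hold for large $n$, uniformly in $j$ and $s$. In (a)–(c) we assume $\varepsilon\le s/n\le1-\varepsilon$.*

*(a) $\mathbb P(R_{(j)}\le r)=\Phi((r-\mu_j)/\tau)+o(1)$, uniformly for $|r-k|\le C\sqrt n$.*

*(b) There is $c>0$ such that $\mathbb P(R_{(j)}\le k+C\sqrt n)\ge\eta$ implies $\mathbb P(R_{(j)}<k)\ge c$. Likewise, $\mathbb P(R_{(j)}\ge k-C\sqrt n)\ge\eta$ implies $\mathbb P(R_{(j)}>k)\ge c$.*

*(c) If $\mu_j\le k+\tau\sqrt{\theta\ln n}$, then $\mathbb P(R_{(j)}<k)\ge n^{-\theta/2-o(1)}$.*

*(d) If $s\ge n^{0.6}$, $0<\lambda\le\ln n$ and $\mu_j\ge k+\lambda\tau+\sqrt n/2$, then $\mathbb P(R_{(j)}<k)\le e^{-(1-o(1))\lambda^2/2}$.*

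For the pivot of item $t$, the scale is $\tau=\tau_t:=\sqrt n\,\sigma_\gamma(t/n)$.

### 4.2 Tracking the relative ranks

To use the envelope, an algorithm must know the relative rank of its pivot. An estimate is enough. We sort a small set of candidate pivots, which we call the *ruler*. A comparison with one ruler item then updates the estimated ranks of all of them.

Put $q=k/n$ and
$$
m_0=\lceil n^{0.45}\rceil,\qquad m=\lceil n^{0.7}\rceil,\qquad J=\lceil\sqrt m\ln n\rceil,\qquad g=\lceil mn^{-0.51}\rceil .
$$
The *grid* is the set of multiples of $g$ in $[-J,J]$.

**Algorithm 1.** If any step is impossible, run a worst-case linear selection algorithm on the whole input.

1. **Build the ruler.** Sort the first $m_0$ items, and let $u<v$ be those of relative ranks $\lfloor qm_0\mp\sqrt{m_0}\ln n\rfloor$. Compare each item $m_0<t\le m$ with $v$, and then with $u$ if it is smaller than $v$. Sort the items found between $u$ and $v$. Among them, identify the items $z_j$, $|j|\le J$, of relative rank $\lfloor qm\rfloor+j$ among the first $m$. Set $\widehat Q_m(j)=\lfloor qm\rfloor+j$.

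2. **Compare each remaining item once.** For $t=m+1,\dots,n$, choose the grid point $i_t$ for which $\widehat Q_{t-1}(i_t)/(t-1)$ is closest to $(k+d_t)/n$. Compare $t$ with $z_{i_t}$, and set
$$
\widehat Q_t(j)=\widehat Q_{t-1}(j)+\mathbf 1\{t\text{ loses}\}+(j-i_t)/m .
$$

3. **Choose a window.** Let $\alpha$ be the largest index with $\widehat Q_n(\alpha)\le k-2n^{0.48}$. Let $\beta$ be the smallest with $\widehat Q_n(\beta)\ge k+2n^{0.48}$.

4. **Treat the pivots outside the window.** If $i_t>\beta$ and $t$ lost its entry, compare $t$ with $z_\alpha$, and then with $z_\beta$ if it wins. If $i_t<\alpha$ and $t$ won its entry, compare $t$ with $z_\beta$, and then with $z_\alpha$ if it loses.

5. **Treat the pivot inside the window.** For large $n$, the interval $[\alpha,\beta]$ contains at most one grid point $i$. If there is one, compare $z_i$ with the items found in the window in Step 4. The rank of $z_i$ is now known exactly.
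   - If it equals $k$, return $z_i$.
   - If it exceeds $k$, set $\beta=i$ and treat the items with $i_t=i$ as in the first case of Step 4.
   - Otherwise set $\alpha=i$ and treat them as in the second case.

6. **Finish.** Every item is now located with respect to $z_\alpha$ and $z_\beta$. Check by counting that the target lies between them, and select it there in linear time.

The estimates affect only the cost. The output is always correct.

## 5 Conclusion

The second-order cost of selection comes from the uncertainty in the absolute rank of a pivot chosen from relative ranks. We have evaluated this cost for the median, for ranks within $O(\sqrt n)$ of it, and for every other fixed quantile.

Our results do not give the constant when $\sqrt n\ll n-2k\ll n$. There we show only that the remainder is $\omega(\sqrt n)$ and $O\big(\sqrt{n\log((n-2k)/\sqrt n)}\big)$. We have not treated $k=o(n)$. Finally, the parameters of Algorithm 1 were chosen to keep the proof short, and we make no claim about its practical speed.

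# Appendix

## A Proofs

Throughout, $n$ is large. For a fixed $\varepsilon>0$, the *bulk* is the set of $t$ with $\varepsilon\le t/n\le1-\varepsilon$.

### A.1 Proof of Lemma 4.1

Put $v=\tau(s+1)/(N+1)$. For $r=k+O(\sqrt n)$, Theorem 2.1 gives
$$
\operatorname{Var}H_r=(1+o(1))v^2,\qquad j-\mathbb EH_r=\frac{s+1}{N+1}(\mu_j-r)+O(1).
$$
When $\varepsilon\le s/n\le1-\varepsilon$, both $v$ and $\tau$ are of order $\sqrt n$. Berry–Esseen then gives (a). The moderate deviation estimate with $r=k-1$ gives (c).

By (a), the first hypothesis in (b) bounds $(\mu_j-k)/\tau$ from above, and the second bounds it from below. Applying (a) again gives (b).

In (d), we have $j-\mathbb EH_{k-1}\ge\lambda v+n^{0.1}/3$. The exponent in Bernstein's inequality is therefore at least
$$
\tfrac12\big((1+o(1))\lambda^{-2}+n^{-0.1}\big)^{-1}=(1-o(1))\lambda^2/2.\qquad\square
$$

### A.2 Proof of Proposition 3.3

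Generate the order by independent uniform values $X_1,\dots,X_n$, and identify items with their values. The cost is always $O(n^2)$, so the complement of an overwhelming event is negligible. If Step 1 fails, set $\rho_t=k$ by convention.

**The ruler.** By DKW, with overwhelming probability both $q-u$ and $v-q$ lie between $\frac12m_0^{-1/2}\ln n$ and $2m_0^{-1/2}\ln n$. By DKW again, with overwhelming probability Step 1 succeeds and costs
$$
(1+q)m+O(n^{0.475}\ln^2n).
$$

Put $\delta=\sqrt J\ln n/m=o(n^{-0.52})$. A difference of uniform order statistics is distributed as a uniform order statistic. Hence Bernstein's inequality for binomial variables gives, with overwhelming probability,
$$
|z_0-q|\le\frac J{4m},\qquad \Big|z_j-z_i-\frac{j-i}m\Big|\le\delta\quad\text{for all }|i|,|j|\le J. \tag{4}
$$

**The estimates.** Condition on $X_1,\dots,X_m$ satisfying (4). Let $Q_t(j)$ be the rank of $z_j$ among the first $t$ items. The difference $Q_t(j)-\widehat Q_t(j)$ vanishes at $t=m$, and its increments are
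$$
\mathbf 1\{X_t<z_j\}-\mathbf 1\{X_t<z_{i_t}\}-(j-i_t)/m .
$$
Their conditional means are at most $\delta$ in absolute value, and their conditional variances are at most $3J/m$. By Freedman's inequality, with overwhelming probability,
$$
|Q_t(j)-\widehat Q_t(j)|\le t\delta+\sqrt{tJ/m}\,\ln n\le2t\delta\le tn^{-0.52} \tag{5}
$$
for all $t\ge m$ and $|j|\le J$.

By construction, $\widehat Q_t(j)/t=\widehat Q_t(0)/t+j/m$. By (4), (5) and DKW, we also have $|\widehat Q_t(0)/t-q|\le 2J/(3m)$ for all $t\ge m$, with overwhelming probability. Since $d_t/n=o(J/m)$, Step 2 finds a grid point whose estimate is within $g/m$ of $(k+d_t)/n$. Theorem 2.1 now gives
$$
\mathbb E[\rho_t\mid\mathcal O_{t-1}]=\frac nt\,Q_{t-1}(i_t)=k+d_t+O(n^{0.49}).
$$

On the same event, $\alpha$ and $\beta$ exist and $\beta-\alpha=O(mn^{-0.52})<g$. By (5), the window $(z_\alpha,z_\beta)$ contains the target and $O(n^{0.48})$ items. Step 6 and the comparisons that determine the rank of $z_i$ in Step 5 therefore cost $O(n^{0.48})$.

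**The remaining comparisons.** On this event, item $t>m$ receives a second comparison only if it and the target lie strictly on the same side of its pivot. By (2), the probability of this configuration given the order of the other items is
$$
\frac{\rho_t}n\mathbf 1\{\rho_t\ge k\}+\frac{n-\rho_t}n\mathbf 1\{\rho_t<k\}
=\frac{k+|\rho_t-k|+(n-2k)\mathbf 1\{\rho_t<k\}}n .
$$
It receives a third comparison only if it lies in the window, or between its pivot and the target. The latter has conditional probability at most $(|\rho_t-k|+1)/n$. Adding these costs, the $n-m$ entries and the cost of Step 1 gives (3). $\square$

### A.3 Proof of the upper bounds in Theorem 3.2

Proposition 3.3 and Theorem 2.1 give
$$
\mathbb E|\rho_t-k|\le d_t+O(\tau_t+n^{0.49}). \tag{6}
$$

**Case $\Delta<\infty$.** Here $\gamma=1/2$. Let $\mu(u)$ be the minimizer in the definition of $\Psi_{1/2}(\Delta)$. Writing $\sigma=\sigma_{1/2}(u)$, it is the unique solution of
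$$
2\sigma\big(2\Phi(\mu/\sigma)-1\big)=\Delta\,\Phi'(\mu/\sigma),
$$
so it is nonnegative and continuous in $u$.

Take $d_t=\sqrt n\,\mu(t/n)$ in the bulk, and $d_t=0$ elsewhere. By (6), the terms of (3) outside the bulk contribute $O(\sqrt{\varepsilon n})+o(\sqrt n)$. In the bulk, the variables $(\rho_t-k)/\sqrt n$ have bounded second moments. Lemma 4.1(a) thus bounds their contribution by $(\Psi_{1/2}(\Delta)+o(1))\sqrt n$. Let $\varepsilon\to0$.

**Case $\Delta=\infty$.** Take $d_t=\lambda\tau_t+\sqrt n$, where $\lambda=O(\sqrt{\ln n})$. By (3), (6) and Lemma 4.1(d),
$$
V(n,k)-n-k\le\pi\lambda\sqrt{\gamma(1-\gamma)n}+(n-2k)e^{-(1-o(1))\lambda^2/2}+O(\sqrt n).
$$
Choosing $\lambda^2=(1+\eta)\ln n$ and letting $\eta\to0$ gives the upper bound in part 3. Choosing $\lambda^2=3\ln((n-2k)/\sqrt n)$ gives the bound quoted in Section 5. $\square$

### A.4 Proof of Proposition 3.4

**Moves.** To *move* an item from rank $r$ to rank $r'$ is to reinsert it at rank $r'$, keeping the order of the other items. For fixed $r$ and $r'$, this is a bijection on inputs. The algorithm requests the same comparisons up to and including the first one between the moved item and an item it has passed.

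If an item other than the target had no inward comparison, moving it to rank $k$ would change the answer without changing the run. So every list contains an inward comparison.

Later we use the following counting principle. Suppose that each input in an event $E$ has at least $D$ moves leading into an event $E'$. Suppose also that all source ranks lie in a fixed set of size at most $S$, and that the new input determines which item was moved. Then the new input and the source rank determine the old input, so
$$
\mathbb P(E')\ge\frac DS\,\mathbb P(E). \tag{7}
$$
The same holds for orders of the $n-1$ items other than $t$.

**Accounting.** Let $I_r$ indicate that the list of rank $r$ begins with a straddle. Let $W_r$ be the number of wasted comparisons on that list. The cost is exactly
$$
n-1+\sum_{l=1}^{k-1}(I_{k-l}+I_{k+l})+W. \tag{8}
$$

Fix $l$, and let $x$ be the item of rank $k-l$. Its list consists of its comparisons with the ranks in $(k-l,k+l]$. Let $z$ be the first partner on this list, and let $r$ be the rank of $z$. Move $x$ to rank $k+l$. There are three cases.

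- If $r>k$, then $I_{k-l}=1$ before the move.
- If $k-l+1<r\le k$, then $z$ has new rank in $(k-l,k)$. Its comparison with $x$ is first on the new list of $x$, so $I_{k+l}=1$ after the move.
- Otherwise $r=k-l+1$. Call the probability of this case $p_l$.

Hence $\mathbb E[I_{k-l}+I_{k+l}]\ge1-p_l$.

In the third case, move $x$ instead to rank $k+j$, where $1\le j\le l$. The new run compares ranks $k-l$ and $k+j$, and this comparison is charged to rank $k-l$. Summing over $j$ bounds $lp_l$ by the expected length of that list, so
$$
lp_l\le2+\mathbb EW_{k-l}.
$$
Use this for $l>\ln n$, and $p_l\le1$ otherwise. We obtain $\sum_lp_l\le O(\log n)+\mathbb EW/\ln n$. Substituting in (8) proves the proposition. $\square$

### A.5 Proof of Proposition 3.5, part 1

If the lower limit is infinite, there is nothing to prove. Otherwise pass to a subsequence attaining it, on which $\mathbb EW\le K\sqrt n$ for some constant $K$.

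**Step 1: almost all pivots are near the target.** Define
$$
\varphi_n(C)=\frac1n\sum_t\mathbb P\big(t\text{ has no pivot, or }|\rho_t-k|>C\sqrt n\big).
$$
We prove that
$$
\lim_{C\to\infty}\limsup_n\varphi_n(C)=0. \tag{9}
$$

Call an inward comparison *premature* if it is not last on its list. Its successor on the list is wasted, so there are at most $W$ premature comparisons.

Fix $C_1$, put $w=\lceil C_1\sqrt n\rceil$, and let
$$
G_t=\{a_t<k-2w,\ b_t>k+2w,\ |\rho_t-k|>2w\}.
$$
Let $A_t\subset G_t$ be the event that, in addition, $|R_t-k|>2w$ and $t$ lies on the opposite side of the target from its pivot. By (2), $\mathbb P(A_t)\ge\frac\gamma2\mathbb P(G_t)$.

On $A_t$, let $x$ be the lower and $y$ the higher of the two items in the entry of $t$. A *probe of $x$* is a comparison of $x$ with a rank in $(R_x,k+w]$. A *probe of $y$* is a comparison of $y$ with a rank in $[k-w,R_y)$. By the definition of $A_t$, no probe occurs up to and including the entry. One must occur later, since both items need an inward comparison.

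Suppose the first probe is a probe of $y$. Move $x$ to any rank in $(k,k+w]$. The algorithm requests the same comparisons up to and including that probe. The entry is now inward for $y$. The partner in the probe now has rank in $[k-w-1,R_y)$, so the probe is still charged to $y$. Thus the entry is premature.

If the first probe is a probe of $x$, move $y$ to any rank in $[k-w,k)$. The same conclusion follows by symmetry.

In both cases the moved item is the participant in the entry that ends up nearer to $k$. By (7), the probability that $t$ has a pivot and a premature entry is at least $\frac wn\mathbb P(A_t)$. Therefore
$$
\sum_t\mathbb P(G_t)\le\frac{2Kn}{\gamma C_1}. \tag{10}
$$
If $t$ has no pivot, then $a_{t+1}=0$, $b_{t+1}=n$, and $\rho_{t+1}$ is conditionally uniform. Hence $\mathbb P(t\text{ has no pivot})\le2\mathbb P(G_{t+1})$.

Now take $C\ge3C_1$. If $|\rho_t-k|>C\sqrt n$ and $G_t$ fails, then one of the following holds:
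$$
D_t^+=\{a_t\ge k-2w,\ \rho_t>k+C\sqrt n\},\qquad D_t^-=\{b_t\le k+2w,\ \rho_t<k-C\sqrt n\}.
$$
Fix $\eta>0$ and $t$ in the bulk, and consider an order $\mathcal O_{t-1}$ for which $\mathbb P(D_t^+\mid\mathcal O_{t-1})\ge\eta$. Lemma 4.1(b) gives $\mathbb P(a_t\ge k\mid\mathcal O_{t-1})\ge c$, where $c>0$ does not depend on $C$.

The conditional variance of $\rho_t$ is at most $n/(4\varepsilon)$. Writing it as half the mean squared difference of two independent copies, we get
$$
\mathbb P(\rho_t\le k+C\sqrt n/2\mid\mathcal O_{t-1})\le\frac1{\varepsilon\eta C^2}\le \frac c2
$$
for large $C$. So the event $\{a_t\ge k,\ \rho_t>k+C\sqrt n/2\}$ has conditional probability at least $c/2$.

On this event the pivot already has an inward comparison. The entry is then wasted whenever $k<R_t\le\rho_t$, which by (2) has probability at least $C/(2\sqrt n)$. It follows that
$$
\sum_{t\text{ in the bulk}}\mathbb P(D_t^+)\le\eta n+\frac{4Kn}{cC}.
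$$
The same bound holds for $D_t^-$, using $b_t<k$ and $\rho_t<R_t\le k$. Together with (10), this gives
$$
\limsup_n\varphi_n(C)\le2\varepsilon+\frac{6K}{\gamma C_1}+2\eta+\frac{8K}{cC}.
$$
Let $C\to\infty$, and then $\varepsilon,\eta\to0$ and $C_1\to\infty$. This proves (9).

**Step 2: few items near the target are bracketed early.** Fix $\varepsilon$ and $C$, and put $T=\lfloor(1-\varepsilon)n\rfloor$. The *early run* is the part of the run before item $T+1$ is used. It is determined by $\mathcal O_T$.

Let $\mathcal S$ be the set of items $i\le T$ with $|R_i-k|\le2C\sqrt n$ which, in the early run, both beat a rank at least $k/2$ and lose to a rank at most $3k/2$. We prove that
$$
\mathbb E|\mathcal S|=o(\sqrt n). \tag{11}
$$

Fix $C_0$. By (2), the expected number of $i\in\mathcal S$ with no pivot, or with $|\rho_i-k|>C_0\sqrt n$, is at most $5C\sqrt n\,\varphi_n(C_0)$.

Let $E_i$ be the event that $i\in\mathcal S$, that $|\rho_i-k|\le C_0\sqrt n$, and that $i$ loses its entry. Let $F_i$ be the event that, in the early run, $i$ loses at least twice to ranks at most $k+C_0\sqrt n+1$.

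On $E_i$, move $i$ to any rank at most $k/2$. It still loses its entry. It also passes an item that it beat in the early run. Its first comparison with a passed item therefore occurs in the early run, and is now a second loss, to an item below its pivot. So the new input lies in $F_i$, and (7) gives
$$
\mathbb P(E_i)=O(n^{-1/2})\,\mathbb P(F_i).
$$

Given $\mathcal O_T$, the event $F_i$ is either impossible or of the form $\{R_{(j)}\le k+C_0\sqrt n+1\}$. Here $j$ is the second smallest relative rank among the early losses of $i$, counted with multiplicity. If $R_{(j)}<k$, then $i$ has two inward comparisons, and one of them is wasted. Lemma 4.1(b), with $(N,s)=(n,T)$, thus gives for each $\eta>0$ a constant $c>0$ such that
$$
\sum_i\mathbb P(F_i)\le\eta n+\mathbb EW/c .
$$
Hence $\sum_i\mathbb P(F_i)=o(n)$ and $\sum_i\mathbb P(E_i)=o(\sqrt n)$.

Items that win their entry are treated symmetrically, by moving them to ranks at least $3k/2$. There are at least $n/5$ such ranks. Letting $C_0\to\infty$ and using (9) proves (11).

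**Step 3: counting wasted entries.** For $t$ in the bulk, put
$$
B_t=\{|\rho_t-k|\le C\sqrt n\},\qquad L_t=B_t\cap\{a_t<k/2\text{ or }b_t>3k/2-1\}.
$$
Among the items other than $t$, the pivot can be moved to any rank in $(a_t,b_t)$ without changing the run before the entry. In particular it remains the pivot of $t$. On $L_t$ there are at least $k/3$ such destinations, and there are only $O(\sqrt n)$ source ranks. By (7), $\mathbb P(L_t)=O(n^{-1/2})$.

On $B_t\setminus L_t$ the pivot belongs to $\mathcal S$. Consider two disjoint sets of values of $R_t$.

- If $|R_t-k|<|\rho_t-k|-1$, the entry is charged to the pivot. There are at least $2|\rho_t-k|-3$ such values.
- If $\rho_t<k$ and $R_t\ge2k$, the entry is a wasted straddle charged to $t$. There are $n-2k+1$ such values.

Each list has at most two comparisons that are not wasted. So all but at most $2|\mathcal S|$ of these entries are wasted. With $U_t=(\rho_t-k)/\sqrt n$, (2) and (11) give
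$$
\frac{\mathbb EW}{\sqrt n}\ge\frac1n\sum_{t\text{ in the bulk}}\mathbb E\big[f_{\Delta'}(U_t)\mathbf 1_{B_t}\big]-o(1).
$$

Fix $\Lambda>0$. The function $f_{\Delta'}\wedge\Lambda$ has bounded variation and is constant outside a compact set. By Lemma 4.1(a), whenever $t$ has a pivot,
$$
\mathbb E\big[(f_{\Delta'}\wedge\Lambda)(U_t)\mid\mathcal O_{t-1}\big]\ge\psi_\Lambda(t/n)-o(1),
$$
where
$$
\psi_\Lambda(u)=\inf_\mu\mathbb E(f_{\Delta'}\wedge\Lambda)\big(\mu+\sigma_\gamma(u)Z\big).
$$
This function is continuous on $(0,1)$. Consequently,
$$
\liminf\frac{\mathbb EW}{\sqrt n}\ge\int_\varepsilon^{1-\varepsilon}\psi_\Lambda(u)\,du-\Lambda\limsup_n\varphi_n(C).
$$
Let $C\to\infty$, so that the last term vanishes by (9).

The expectation defining $\psi_\Lambda(u)$ is at least $\frac12\min(2|\mu|,\Lambda)$. For fixed $u$ and all large $\Lambda$, the infimum can therefore be restricted to one compact set of $\mu$. By Dini's theorem, $\psi_\Lambda(u)$ increases to the integrand of $\Psi_\gamma(\Delta')$. Letting $\Lambda\to\infty$ and $\varepsilon\to0$ completes the proof. $\square$

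### A.6 Proof of Proposition 3.5, part 2

Put $e_n=\sqrt{n\ln n}$. By Proposition 3.4, $\mathbb EW=O(e_n)$.

**Step 1: pivots are rarely below the target.** If $\rho_t<k$ and $R_t\ge2k$, the entry of $t$ is wasted. Since $\gamma<1/2$, (2) gives
$$
\sum_t\mathbb P(\rho_t<k)=O(e_n). \tag{12}
$$
If $t$ has no pivot, then $\rho_{t+1}<k$ with conditional probability $(k-1)/(n-1)$. So the expected number of items without a pivot is also $O(e_n)$.

There are at least $n-1$ inward comparisons, so the expected number of straddles is at most $k+O(e_n)$. The entries with $R_t<k\le\rho_t$ are straddles with distinct lower items, and their expected number is
$$
\frac{k-1}n\sum_t\mathbb P(\rho_t\ge k)=k-O(e_n).
$$
All other straddles thus number $O(e_n)$ in expectation. Hence, for every $A\ge1$,
$$
\mathbb E\,\#\{\text{straddles whose lower rank lies in }[k-A,k)\}\le A+O(e_n). \tag{13}
$$

**Step 2: almost every pivot already has an inward comparison.** We prove that
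$$
\sum_{t\text{ in the bulk}}\mathbb P(a_t<k\le\rho_t)=o(n). \tag{14}
$$
Put $A=\lceil n/\ln^2n\rceil$ and $L=\lceil n/\ln n\rceil$, and fix $\eta>0$. Four cases cover the event $\{a_t<k\le\rho_t\}$.

1. *$a_t<k-A$.* Move the pivot to any rank in $(a_t,k)$, among the items other than $t$. It remains the pivot, and now $\rho_t<k$. By (7) and (12), the sum of the probabilities is $O(ne_n/A)=o(n)$.

2. *$a_t<k-\eta\sqrt n$ and $\rho_t\le k+L$.* The same move has at least $\eta\sqrt n-1$ destinations and at most $L+1$ source ranks. The sum is $O(Le_n/(\eta\sqrt n))=o(n)$.

3. *$a_t\ge k-\eta\sqrt n$.* By Lemma 4.1(a), the sum is $O(\eta n)+o(n)$, with a constant depending only on $\varepsilon$ and $\gamma$.

4. *$a_t\ge k-A$ and $\rho_t>k+L$.* With conditional probability $L/n$, we have $k<R_t\le k+L$. The entry is then the first inward comparison of a pivot that has already taken part in a straddle counted in (13). Each item has only one first inward comparison. The sum is therefore at most $(n/L)(A+O(e_n))=o(n)$.

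Letting $\eta\to0$ proves (14).

**Step 3: almost every pivot keeps a safety margin.** Fix $\theta\in(0,1)$ and put $\lambda=\sqrt{\theta\ln n}$. By Lemma 4.1(c) and (12),
$$
\sum_{t\text{ in the bulk}}\mathbb P\big(\mathbb E[\rho_t\mid\mathcal O_{t-1}]\le k+\lambda\tau_t\big)\le n^{\theta/2+o(1)}\,O(e_n)=o(n).
$$
When the conditional mean exceeds $k+\lambda\tau_t$, Chebyshev's inequality gives $\rho_t\ge k+\theta\lambda\tau_t$ with conditional probability $1-o(1)$.

Together with Steps 1 and 2, this shows that the events
$$
M_t=\{a_t\ge k,\ \rho_t\ge k+\theta\lambda\tau_t\}
$$
satisfy $\sum_{t\text{ in the bulk}}\mathbb P(M_t^c)=o(n)$.

On $M_t$, the pivot already has an inward comparison. If also $|R_t-k|<\theta\lambda\tau_t$, the entry is charged to the pivot and is wasted. Since $\lambda\tau_t=O(e_n)$ in the bulk, (2) gives
$$
\mathbb EW\ge\sum_{t\text{ in the bulk}}\frac{2\theta\lambda\tau_t-1}n\,\mathbb P(M_t)
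=2\theta^{3/2}e_n\int_\varepsilon^{1-\varepsilon}\sigma_\gamma(u)\,du-o(e_n).
$$
Let $\theta\to1$ and $\varepsilon\to0$. Since $2\int_0^1\sigma_\gamma=\pi\sqrt{\gamma(1-\gamma)}$, the proof is complete. $\square$
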